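# Privacy-Preserving Push-sum Average Consensus with Malicious Nodes: Exact Limits of Detection and Recovery on Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract—** Privacy-preserving push-sum algorithms compute an exact average on a directed network, provided that every node follows the protocol. We remove this hypothesis. The network is a fixed, synchronous, strongly connected digraph. Its nodes compute with exact reals and know their labels, the network size $N$, and a possibly unbounded interval containing the initial values. We give an algorithm under which any coalition of malicious nodes, honest-but-curious nodes and eavesdroppers learns only the sums over groups of nodes joined by links it cannot read. No honest majority, broadcast channel, shared key or computational assumption is needed. If no node deviates, the algorithm returns the exact average in finite time and raises a false alarm with probability at most a prescribed $\delta$. Under any attack, each non-malicious node almost surely raises an alarm or holds a value in an explicit interval. No exact algorithm reveals less or guarantees a smaller interval. For bounded initial values and untapped links, we also show that private recovery from $f$ malicious nodes is possible if and only if $N>3f$, the graph stays strongly connected after deleting up to $f$ nodes, and it stays weakly connected after deleting up to $2f$ nodes. Recovery can retain privacy against all passive adversaries, up to $\delta$ in total variation, but never perfect privacy against all active ones.

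## I. INTRODUCTION

Sensor fusion, load balancing and economic dispatch all require a network to agree on the average of values held by its nodes. On a directed network the standard tool is the push-sum algorithm [2], whose first messages disclose those values to the neighbours.

Building on Wang [3], Chen, Huang, Ding, Dey and Shi [1] protected push-sum by splitting each state into an exchanged and a reserved substate. Their algorithm reaches the exact average on every strongly connected digraph. Honest-but-curious nodes cannot determine the value of a node precisely when one of its neighbours lies outside their coalition [1, Theorems 1–3]. An eavesdropper running one specified estimator is also treated there. Cheng et al. [4] added a convergence rate, and handled eavesdroppers through a parameter hidden from them. For bounded values and known network size, perfect privacy was obtained by Gupta et al. [5] on undirected graphs and by Gao and Wang [6] on time-varying digraphs.

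All these guarantees presume that every node obeys the protocol. In [1], a node that adds $t$ to one transmitted numerator moves every limit by $t/(2N)$, and nothing checks for this. Resilient averaging [7] addresses such attacks without privacy. Its private variants [8], [9] restrict the number of faulty nodes. Verifiable aggregation [10]–[12] rests on computational assumptions.

The closest unconditional results come from cryptography. Broadbent and Tapp [13], and later Broadbent, Jeffery and Tapp [14], tally discrete votes privately and detect cheating by any number of voters. They need a complete network of private channels and a broadcast channel. Renault et al. [15] characterized the digraphs over which one message can be sent securely. Ben-Or et al. [16] compute any finite function on a complete network when fewer than a third of the nodes are malicious. Three difficulties separate these results from average consensus:

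1. **One-way links:** A node may hear only from malicious neighbours, who choose their messages last and may tell different nodes different things.
2. **Real initial values:** A forged result can be arbitrarily close to a legal one, and a range test must not reveal how a sum is divided among nodes.
3. **Unknown adversary:** One algorithm must give the best possible guarantee for every placement of malicious nodes, curious nodes and taps.

We work on a fixed synchronous digraph with exact real arithmetic. Unlike [1], we assume that nodes know their labels and $N$, and our messages are longer. Our contributions are as follows:

1. We construct a push-sum algorithm that is exact in finite time when no node deviates, with false-alarm probability at most $\delta$ (**Algorithm 4**, **Theorem 1**). The neighbour condition of [1] then gives perfect privacy against any number of *malicious* nodes, provided that the link to the legitimate neighbour is untapped (**Theorem 2**).
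2. For every strongly connected digraph and every adversary, we determine exactly which values can be imposed on a node without certain detection. Our algorithm attains this limit and the least possible leakage together (**Theorem 3** and **Theorem 4**). The limit is informative when a bound on the initial values is known.
3. For bounded values and untapped links, we characterize the digraphs on which the nodes can privately recover from $f$ malicious nodes (**Theorem 5**). Recovery is incompatible with perfect privacy against all active coalitions (**Theorem 6**).

Several tools are borrowed. Modular link masks appear in [5], [6], [18]. Veto by randomization, a receiver that withholds its share, and counting through noise that cannot be removed are from [13]. Exponential encoding of a sum is from [19]. Checking a sum together with its complement is used in [10], [20]. Theorem 5 uses [16] and the connectivity conditions of [15], and our impossibility proofs use the covering method of [21].

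*Notations:* $\mathbb T=\mathbb R/\mathbb Z$, represented by $[0,1)$. "Uniform" on a compact group or coset refers to Haar measure. The initial value of node $i$ is $x_i$, the average is $\bar x$, and $S_X=\sum_{i\in X}x_i$. The graph $G-X$ results from deleting the nodes in $X$. A digraph is weakly connected if it is connected when directions are ignored. All maps are Borel, and "a.s." means with probability one.

## II. PRELIMINARIES

### A. Network Model

Let $G=(\mathcal V,\mathcal E)$ be a digraph without self-loops, with $\mathcal V=\{1,\dots,N\}$. The in- and out-neighbours of node $i$ form the sets $N_i^{in}$ and $N_i^{out}$. In each iteration a node may send a different real vector on each outgoing link. A missing or malformed message is read as zero. Nodes have independent private randomness and no other means of communication.

**Assumption 1.** $G$ is strongly connected and $N>2$. Each node knows $N$, its own label, the labels of its neighbours, and a nondegenerate closed interval $K$ containing all initial values.

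After an affine change of variable, $K$ is $[0,1]$, $[0,\infty)$ or $\mathbb R$. Accordingly, let $\mathcal H$ be the set of affine functions $\{x,\,1-x\}$, $\{x\}$ or $\emptyset$. Then
$$K=\{x: h(x)\ge 0\text{ for all }h\in\mathcal H\}.$$

### B. Finite-time Push-sum Algorithm

We use a finite-time form of push-sum, following [22], [23]. A sequence is *$N$-recurrent* if each term after the first $N$ is a fixed linear combination of the preceding $N$ terms.

**Algorithm 1 (Finite-time Push-sum).** Node $i$ has an input vector $s_i(0)$ and sets $q_i(0)=1$.

1. For $k=0,\dots,2N-2$, it exchanges states and computes
$$(s_i,q_i)(k+1)=\sum_{j\in N_i^{in}\cup\{i\}}\frac{(s_j,q_j)(k)}{1+|N_j^{out}|}.$$
2. It extends the $2N$ observed terms of each coordinate to an $N$-recurrent sequence and takes the limit. It returns $\sigma_i=Ns_i(\infty)/q_i(\infty)$, or $0$ if this is undefined.

**Lemma 1.** If all nodes follow Algorithm 1, then $\sigma_i=\sum_j s_j(0)$ for every $i$.

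*Proof.* The difference of two $N$-recurrent sequences is $2N$-recurrent, so the extension is unique when it exists. The update matrix $\mathbf P$ is $N\times N$, so the true trajectory is $N$-recurrent by the Cayley–Hamilton theorem. As $\mathbf P$ is primitive and column-stochastic, $\mathbf P^k\to\pi\mathbf 1^\top$ with $\pi>0$. Hence $s_i(\infty)=\pi_i\sum_j s_j(0)$ and $q_i(\infty)=\pi_iN$. ∎

### C. Privacy Leakage and Manipulation

Each node maintains an estimate of the average and an alarm bit.

**Definition 1.** An *adversary* $(\mathcal F,\mathcal A,\mathcal T)$ consists of a set $\mathcal F\ne\mathcal V$ of malicious nodes, a disjoint set $\mathcal A$ of honest-but-curious nodes, and a set $\mathcal T$ of tapped links. The sets are fixed and unknown to the algorithm. Nodes in $\mathcal O=\mathcal V\setminus\mathcal F$ are *obedient* and follow the algorithm. Those in $\mathcal O\setminus\mathcal A$ are *legitimate*. A link is *secret* if it is untapped and both its ends are legitimate.

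The adversary knows $G$ and the algorithm and has unlimited computing power. Its *view* contains:

- its own randomness and all messages on non-secret links;
- the initial values and random draws of the nodes in $\mathcal A$;
- the estimates and alarm bits of all obedient nodes, as they are produced.

Its *strategy* chooses the messages of $\mathcal F$ from the view so far, including the other messages of the current iteration.

**Definition 2.** The *clusters* are the weakly connected components of the graph formed by $\mathcal O$ and the secret links. In particular, each curious node is a cluster by itself.

Let $G^*$ consist of $G-\mathcal F$ together with the reversal of every secret link. For $v\in\mathcal O$, let $R(v)$ be the set of nodes with a directed path to $v$ in $G^*$, including $v$. The *admissible interval* of $v$ is
$$\Omega_v=\Big\{\frac1N\Big(S_{R(v)}+\sum_{j\notin R(v)}x_j'\Big):\ x_j'\in K\Big\}.$$

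Thus an admissible value is an average in which the true values of all nodes in $R(v)$ are counted.

**Definition 3.** An algorithm *preserves privacy* against an adversary if, for every strategy, the law of the infinite-horizon view depends on the initial values only through the cluster sums $S_C$.

## III. PRIVACY-PRESERVING ALGORITHM

### A. Privacy-preserving Push-sum Algorithm with Verification

The nodes first compute a candidate average from masked values. They then test it with random bits whose logical OR the adversary can raise but cannot lower. Both stages use the following one-iteration routine on a torus $\Gamma=\mathbb T^d$. All random draws below are fresh and independent.

**Algorithm 2 (Masking).** Node $i$ has an input $u_i\in\Gamma$. It sends a uniform $r_{ji}\in\Gamma$ to each $j\in N_i^{out}$ and computes
$$z_i=u_i+\sum_{j\in N_i^{in}}r_{ij}-\sum_{j\in N_i^{out}}r_{ji}.\tag{1}$$

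If no node deviates, then $\sum_i z_i=\sum_i u_i$. For an obedient node, define the *core* $w_i$ by (1) with both sums restricted to secret links. Then $z_i-w_i$ is a function of the messages on non-secret links.

**Lemma 2.** For fixed inputs, the vectors $(w_i)_{i\in C}$ of different clusters are independent. Each is uniform on $\{w\in\Gamma^C:\sum_{i\in C}w_i=\sum_{i\in C}u_i\}$.

*Proof.* The map from the secret masks of $C$ to $(w_i-u_i)_{i\in C}$ is a continuous homomorphism into the zero-sum subgroup of $\Gamma^C$. For each secret link of $C$ and each $g\in\Gamma$, its image contains the vector with $g$ at one end of the link, $-g$ at the other, and $0$ elsewhere. These vectors generate the subgroup because $C$ is connected. A continuous surjective homomorphism of compact groups preserves Haar measure. Different clusters use disjoint sets of masks. ∎

The next routine decomposes each masked state so that every node reserves the one coordinate that it will test.

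**Algorithm 3 (Protected OR).** Node $i$ has an input bit $c_i$. It repeats the following steps $N-1$ times and returns $c_i$.

1. *Veto step.*
   - Set $u_i=0\in\mathbb T^N$ if $c_i=0$, and draw $u_i$ uniformly from $\mathbb T^N$ otherwise. Obtain $z_i$ from Algorithm 2.
   - Write $z_i=z_i^\alpha+z_i^\beta$. The reserved substate $z_i^\beta$ keeps only coordinate $i$, and the exchanged substate $z_i^\alpha$ keeps the others.
   - Run Algorithm 1 on $z_i^\alpha$ to obtain $\sigma_i$. Set $c_i=1$ if
$$[\sigma_i+z_i^\beta]_i\ne0\pmod 1.\tag{2}$$
2. *Relay step.* Send $c_i$ to all out-neighbours, and set $c_i=1$ if a $1$ is received.

**Lemma 3.** For every adversary and strategy, the following hold a.s.

(a) If some node of a cluster holds $1$ before a veto step, every node of that cluster holds $1$ after it.

(b) The output of each $v\in\mathcal O$ is at least the largest input in $R(v)$.

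(c) If $\mathcal F=\emptyset$, every output equals the largest input.

*Proof.* (a) Bits are never reset, so we may assume that the cluster $C$ has at least two nodes. They are then all legitimate. Condition on everything before the step, and suppose that some node of $C$ holds $1$.

The sum $\sum_{i\in C}u_i$ is uniform. By Lemma 2, all coordinates of all cores in $C$ are independent and uniform. They are also independent of the other clusters' inputs and cores, of the masks drawn for non-secret links, and of the adversary's randomness.

Fix $v\in C$. The coordinate $[w_v]_v$ enters only $z_v^\beta$, which is not used in Algorithm 1. Hence $\sigma_v$ and $z_v-w_v$ are functions of the other variables just listed. The left side of (2) is therefore $[w_v]_v$ plus a quantity independent of it. It is uniform, and so a.s. nonzero.

(b) Each repetition carries a $1$ across every arc of $G^*$. The relay step does so for links of $G-\mathcal F$, and the veto step does so for reversed secret links, by (a). A shortest path has at most $N-1$ arcs.

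(c) Here $R(v)=\mathcal V$, so (b) covers the case of a nonzero input. If all inputs vanish, Lemma 1 shows that the left side of (2) is $\sum_j[z_j]_i=0$, and no bit changes. ∎

For $K=[0,1]$, let $\varphi(x)=x/(N+1)\in\mathbb T$. For unbounded $K$, let $\varphi(x)=(x,\sqrt2\,x)\in\mathbb T^2$, which is injective because $\sqrt2$ is irrational. In both cases $\varphi$ is additive and one-to-one on $NK$. Fix $\delta\in(0,1)$ and put
$$\tau_n=\sqrt{\frac{\ln\big(2n(n+1)/\delta\big)}{2n}}.$$

**Algorithm 4 (Privacy-preserving Push-sum with Verification).**

*Averaging:*

1. Node $i$ masks $\varphi(x_i)$ by Algorithm 2 and runs Algorithm 1 on the result, obtaining $\sigma_i$.
2. Its estimate $y_i$ is the $y\in K$ with $\varphi(Ny)=\sigma_i\pmod 1$, or $0$ if there is none.
3. It sends $y_i$ to its out-neighbours. Its alarm bit $a_i$ is $1$ if it receives a different value, and $0$ otherwise.

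*Verification:* In epoch $n=1,2,\dots$:

1. For each $h\in\mathcal H$, node $i$ draws a bit $b_{i,h}(n)$ that equals $0$ with probability $e^{-h(x_i)/N}$. The nodes run Algorithm 3 on these bits.
2. Let $Z_{i,h}(n)$ be the fraction of the first $n$ epochs in which the run for $h$ returned $0$ at node $i$. The node sets $a_i=1$ if, for some $h$,
$$Z_{i,h}(n)<e^{-h(y_i)}-\tau_n.\tag{3}$$
3. The nodes run Algorithm 3 on the alarm bits and replace them by its outputs.

Each message contains at most $N+1$ reals, and an epoch lasts fewer than $6N^2$ iterations. Both privacy and detection rest on the identity
$$\Pr\Big(\max_{i\in X}b_{i,h}(n)=0\Big)=\exp\Big(-\frac1N\sum_{i\in X}h(x_i)\Big),\qquad X\subseteq\mathcal O.\tag{4}$$
Since $h$ is affine, the right side depends on the initial values only through $S_X$.

### B. Convergence Analysis

**Theorem 1.** Let Assumption 1 hold and let $\mathcal F=\emptyset$. Under Algorithm 4, every node has $y_i=\bar x$ after $2N$ iterations. The probability that an alarm is ever raised is at most $\delta$.

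*Proof.* The masks cancel, so Lemma 1 gives $\sigma_i=\varphi(N\bar x)\pmod 1$ and $y_i=\bar x$. By Lemma 3(c) and (4), a.s. all nodes have the same $Z_{i,h}(n)$, which is the mean of $n$ independent bits with expectation $e^{-h(\bar x)}$. By Hoeffding's inequality, (3) holds for a given pair $(h,n)$ with probability at most
$$e^{-2n\tau_n^2}=\frac{\delta}{2n(n+1)}.$$
Summing over $n$ and at most two functions $h$ gives $\delta$. If (3) never holds, all alarm bits stay zero. ∎

### C. Privacy-preserving Performance Analysis Against Malicious Nodes and Eavesdroppers

**Theorem 2.** Under Assumption 1, Algorithm 4 preserves privacy against every adversary $(\mathcal F,\mathcal A,\mathcal T)$.

*Proof.* Call a masking *initial* if it belongs to the averaging stage, or to the first veto step of a run on the bits $b_{i,h}(n)$. For each cluster $C$ of legitimate nodes, form a record containing its cores in all initial maskings and the bits
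$$B_{C,h}(n)=\max_{i\in C}b_{i,h}(n).$$
The record is determined by the initial values and random draws of $C$, so the strategy does not affect it. Records of different clusters are independent.

We first compute the law of a record. By Lemma 2, the cores of the averaging stage are uniform subject to having sum $\varphi(S_C)$. The parts indexed by the pairs $(h,n)$ are independent of these cores and of one another. By (4), the law of $B_{C,h}(n)$ depends only on $S_C$. Given that this bit is $0$, the corresponding cores are uniform on the zero-sum subgroup. Given that it is $1$, they are uniform on $(\mathbb T^N)^C$. Hence the law of the record depends only on $S_C$.

We next reconstruct the view from the records. In an initial masking, a legitimate $z_i$ equals its core plus terms carried by non-secret links. The only other use of $x_i$ is that node $i$ retains $b_{i,h}(n)$ through the first veto step. By Lemma 3(a), its bit after that step a.s. equals
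$$\max\big\{B_{C,h}(n),\ \mathbf 1[\text{(2) holds at }i]\big\}.\tag{5}$$
There are countably many steps, so replacing the actual bits by (5) a.s. leaves the execution unchanged. All remaining operations use only previously computed quantities, received messages and fresh randomness.

By induction on the iterations, the view is a.s. a fixed function of the records, the initial values of $\mathcal A$, and the random draws not used to form the records. These draws are independent of the records, and their law does not depend on the legitimate values. Each initial value in $\mathcal A$ is itself a cluster sum, which completes the proof. ∎

**Remark 1.** Suppose that a legitimate node $i$ has an untapped link to or from a legitimate node $m$. For $K=\mathbb R$, replacing $(x_i,x_m)$ by $(x_i+t,x_m-t)$ preserves the law of the view for every $t\in\mathbb R$. Theorem 2 of [1] shows, for curious nodes and finite horizons, that both pairs are *compatible* with the view. Here no statistical test separates them, even if the other $N-2$ nodes deviate forever and observe every alarm.

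### D. Detection Performance Analysis Against Malicious Nodes

**Theorem 3.** Let Assumption 1 hold, and fix an adversary, a strategy and a node $v\in\mathcal O$. Algorithm 4 has the following properties.

(a) A.s., if $a_v=0$ at the end of an epoch, then all nodes of $R(v)$ hold the estimate $y_v$, and none had raised an alarm before that epoch.

(b) A.s., either $v$ raises an alarm in finite time or $y_v\in\Omega_v$.

(c) Let $K=[0,1]$. With probability at least $1-\delta$,
$$\operatorname{dist}(y_v,\Omega_v)\le 2e\,\tau_n$$
for every epoch $n$ that ends with $a_v=0$.

*Proof.* (a) Every node of $R(v)$ reaches $v$ by a path of $G^*$ inside $R(v)$. If the estimates in $R(v)$ are not all equal, some link of $G$ with both ends in $R(v)$ therefore joins different estimates. Its receiver raises an alarm in the averaging stage. By Lemma 3(b), any alarm present in $R(v)$ at the start of an epoch reaches $v$ by its end.

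(b) If $\mathcal F=\emptyset$, then (b) and (c) follow from Theorem 1. Otherwise $|R(v)|<N$. Put $L_h=\frac1N\sum_{i\in R(v)}h(x_i)$. Any real $y$ can be written uniquely as
$$Ny=S_{R(v)}+(N-|R(v)|)\,t,$$
and $y\in\Omega_v$ exactly when $t\in K$. Since $Nh(y)=NL_h+(N-|R(v)|)\,h(t)$,
$$\Omega_v=\{y: h(y)\ge L_h\text{ for all }h\in\mathcal H\}.\tag{6}$$

Let $Z_h^*(n)$ be the fraction of the first $n$ epochs in which all bits $b_{i,h}$ with $i\in R(v)$ vanish. By (4), it is the mean of independent bits with expectation $e^{-L_h}$, whatever the adversary does. Lemma 3(b) gives $Z_{v,h}(n)\le Z_h^*(n)$ a.s. So if epoch $n$ ends with $a_v=0$, then
$$e^{-h(y_v)}\le Z_h^*(n)+\tau_n\qquad\text{for all }h\in\mathcal H.\tag{7}$$
If $v$ never raises an alarm, let $n\to\infty$. The strong law of large numbers yields $h(y_v)\ge L_h$, and (6) applies.

(c) As in Theorem 1, with probability at least $1-\delta$ we have $Z_h^*(n)\le e^{-L_h}+\tau_n$ for all $h$ and $n$. Let $\eta_h=L_h-h(y_v)$. If $\eta_h>0$, then (7) and $L_h\le1$ give
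$$2\tau_n\ge e^{-L_h}(e^{\eta_h}-1)\ge\eta_h/e.$$
By (6), $\operatorname{dist}(y_v,\Omega_v)=\max\{0,\max_h\eta_h\}$. ∎

Neither the admissible interval nor the leakage can be reduced. In the converse results, the program of a node may depend on $G$. It acts on the node's own value, its randomness and the messages it receives.

**Theorem 4.** Consider any algorithm such that, when $\mathcal F=\emptyset$ and for all initial values, all estimates converge a.s. to $\bar x$ and an alarm has probability at most $\delta$.

(a) For every adversary, $v\in\mathcal O$ and $y\in\Omega_v$, some strategy makes the estimate of $v$ converge a.s. to $y$, while $v$ raises an alarm with probability at most $\delta$.

(b) Let $\mathcal F=\emptyset$, let the initial values be independent random variables, and suppose that there are at least two clusters. Then every cluster sum is a.s. a function of the messages on non-secret links.

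*Proof.* (a) Write $R=R(v)$, and choose values $x_j'$, $j\notin R$, that represent $y$. Every link entering $R$ starts at a malicious node, since an obedient sender would belong to $R$. No link leaving $R$ is secret, since its receiver would then belong to $R$.

The adversary can thus run private copies of all nodes outside $R$ with the values $x_j'$. It feeds them the messages that leave $R$ and sends their messages on the links entering $R$. The nodes of $R$ take part in an execution without deviations whose average is $y$.

(b) We use the standard cut argument. Let $U$ collect the values and randomness of a cluster $C$, and let $U'$ collect those of the other nodes. Let $M$ list, in temporal order, the messages between the two sides. None travels on a secret link.

Each entry of $M$ is a function of the earlier entries and one of $U,U'$. Conditioning on one entry at a time therefore preserves the independence of $U$ and $U'$. By martingale convergence, they are independent given $M$.

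The sum $S_C$ is a function of $U$. It is also a.s. a function of $(U',M)$, because the estimates outside $C$ converge to $\bar x$. Given $M$, it is thus independent of itself, and hence constant. ∎

**Remark 2.** Malicious nodes may choose to act as curious ones, so (b) applies to them as well. With a single cluster, the estimates already reveal its sum. With $\mathcal T=\mathcal E$, every cluster is one node. The restriction to a specified estimator in [1, Theorem 4] is therefore essential.

**Remark 3.** A malicious node can always force alarms, and its substituted values may depend on the cluster sums. If $K=\mathbb R$ and $\mathcal F\neq\emptyset$, then $\Omega_v=\mathbb R$, and only part (a) of Theorem 3 is informative.

### E. Recovery Performance Analysis Against Malicious Nodes

We now ask when the nodes can continue after an attack. In this subsection $K=[0,1]$ and $f\ge1$. The estimate of node $v$ at iteration $k$ is $\hat x_v(k)$. An *$f$-adversary* is an adversary $(\mathcal F,\emptyset,\emptyset)$ with $|\mathcal F|\le f$.

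**Definition 4.** An algorithm is *$f$-resilient* if, for all initial values, every $f$-adversary and every strategy, a.s. all $u,v\in\mathcal O$ satisfy
$$\hat x_u(k)-\hat x_v(k)\to0,\qquad \operatorname{dist}\big(N\hat x_v(k),\ [S_{\mathcal O},\,S_{\mathcal O}+|\mathcal F|]\big)\to0.\tag{8}$$

For $\mathcal F=\emptyset$ this is exact average consensus. Under attack, the common estimate may keep moving, subject to (8).

**Theorem 5.** Let Assumption 1 hold with $K=[0,1]$. An $f$-resilient algorithm preserving privacy against every $f$-adversary exists if and only if:

- (C1) $N>3f$;
- (C2) $G-X$ is strongly connected whenever $|X|\le f$;
- (C3) $G-X$ is weakly connected whenever $|X|\le2f$.

In that case, for each $\delta\in(0,1)$, the algorithm can also be chosen to protect against every passive adversary $(\emptyset,\mathcal A,\mathcal T)$, of any size. For such an adversary, initial vectors with equal cluster sums give views within total variation distance $\delta$.

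We use the following theorem of Ben-Or, Goldwasser and Wigderson [16], proved in full in [17].

> Let $N>3f$, and let every pair of nodes share a private error-free channel. Every function $g$ of $N$ arguments from a finite set has a protocol with a fixed finite schedule and the following property. For each adversary controlling at most $f$ nodes, there is a simulator that chooses their arguments without seeing the others, receives the value of $g$, and produces a view. For all arguments of the obedient nodes, the real view and their outputs have the same joint law as the simulated view and the value of $g$.

The next lemma supplies the channels. It is a zero-error analogue, for real-valued links, of the transmission result in [15].

**Lemma 4.** Assume (C1)–(C3). Any node $i$ can send a bit to any node $j$ by a fixed-length procedure that uses only this bit and fresh randomness. Against an $f$-adversary for which $i,j\in\mathcal O$, the bit arrives correctly a.s., and the law of the adversary's view of the procedure does not depend on it.

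*Proof.* Let the bit be $m$, and index the coordinates of $\mathbb T^2$ by $0$ and $1$. For each $D\subseteq\mathcal V\setminus\{i,j\}$ with $|D|\le f$, perform the following run on $G-D$, which is strongly connected by (C2).

Node $i$ takes $u_i$ uniform in coordinate $m$ and zero in the other coordinate. All other inputs are zero. The nodes apply Algorithm 2 and then Algorithm 1, except that $j$ reserves $z_j$ and supplies zero to Algorithm 1. The result at $j$ is $\sigma_j+z_j\in\mathbb T^2$.

Node $j$ finds the first run whose result has exactly one nonzero coordinate and outputs the index of that coordinate. If there is none, it outputs $0$.

Suppose that $i,j\in\mathcal O$, and condition on everything before a run. By (C3), the obedient nodes of $G-D$ form one cluster. By Lemma 2, their cores $w_l$, $l\ne j$, are independent and uniform whatever $u_i$ is. The adversary's view of the run and the offset
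$$\Delta=\sigma_j+(z_j-w_j)-\sum_{l\ne j}w_l$$
are functions of these cores and of randomness independent of $u_i$. They are therefore independent of $u_i$, with a law that does not depend on $m$.

The result at $j$ is $u_i+\Delta$, so its coordinate $m$ is a.s. nonzero in every run. In the run with $D=\mathcal F$ we have $\Delta=0$, and the other coordinate vanishes. ∎

For the converse we use a doubled network. Given disjoint $P,Q\subset\mathcal V$, take an unprimed and a primed copy of $G$. Redirect every link between $P$ and $Q$, in either direction, to the receiver in the other copy. Call the result $G[P,Q]$, and let each node run the program of its original.

Suppose that a set of its nodes contains one copy of each node of $G-\mathcal F$, no other nodes, and a copy of each link of $G-\mathcal F$. We say that it *spans* $G-\mathcal F$. These nodes behave exactly like the obedient nodes of $G$ when the adversary $(\mathcal F,\emptyset,\emptyset)$ simulates the rest of $G[P,Q]$.

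*Proof of Theorem 5.*

*Sufficiency.* Run the protocols of [16] with every bit sent by Lemma 4. An $f$-adversary on $G$ induces one on the complete network, which simulates each transmission internally:

- if both ends are obedient, it uses the bit $0$;
- if only the receiver is malicious, it uses the bit it receives;
- if the sender is malicious, it forwards the bit decoded in the simulation.

By Lemma 4, the joint law of the view and the delivered bits is unchanged. The quoted theorem therefore holds on $G$.

The nodes run Algorithm 4 with $\hat x_i=y_i$. After each epoch they compute $\max_i a_i$ by [16]. Once the result is $1$, they switch permanently to repetitions of the following step. Node $i$ draws a bit $\xi_i$ with mean $x_i$ and a uniform residue $J_i$ modulo $N$. The nodes compute $\xi_J$ by [16], where $J\in\mathcal V$ is congruent to $\sum_iJ_i$ modulo $N$. Their estimate is the running mean of the results.

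All obedient nodes switch together. If they never switch, none of them ever raises an alarm. Since (C2) gives $R(v)=\mathcal O$, Theorem 3 yields (8). After a switch, they share every result. In the simulated execution, given the past and the malicious arguments, this result is a bit with mean
$$\frac1N\Big(S_{\mathcal O}+\sum_{j\in\mathcal F}\xi_j\Big).\tag{9}$$
So its mean given the past lies in $[S_{\mathcal O},S_{\mathcal O}+|\mathcal F|]/N$. The strong law for bounded martingale differences yields (8).

The computations of $\max_i a_i$ use only fresh randomness and the alarm bits, which already belong to the view. Any adversary can simulate them, so Theorem 2 applies up to the switch. Afterwards the view of an $f$-adversary can be simulated from bits with mean (9), and its law depends only on $S_{\mathcal O}$. Against a passive adversary, a switch has probability at most $\delta$ by Theorem 1. This gives the total variation bound.

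*Necessity of (C1).* If $N\le3f$, partition $\mathcal V$ into nonempty sets $P,Y,Q$ of size at most $f$, with $|Q|\le N/3$. In $G[P,Q]$, the sets $P,Y,Q,P',Y',Q'$ form a cycle, and any two consecutive ones span $G$ minus the third set. By (8), all estimates agree asymptotically.

Give unprimed nodes the value $0$ and primed nodes the value $1$. Then $\limsup N\hat x\le|Q|$ on $P\cup Y$, whereas $\liminf N\hat x\ge N-|Q|>|Q|$ on $P'\cup Y'$. This is a contradiction.

*Necessity of (C3).* Suppose that $\mathcal V$ is partitioned into $X,Y,P,Q$, where $|P|,|Q|\le f$ and no link joins the nonempty sets $X$ and $Y$. In $G[X,Q]$, the set $Y\cup P\cup X$ spans $G-Q$, and $Y\cup Q\cup X'$ spans $G-P$.

Give $Q\cup X'$ the value $1$ and all other nodes the value $0$. On $Y$, (8) requires both $\limsup N\hat x\le|Q|$ and $\liminf N\hat x\ge|Q|+|X|$, which is impossible.

*Necessity of (C2).* Suppose that $\mathcal V$ is partitioned into $X,Y,P$, where $|P|\le f$, the sets $X,Y$ are nonempty, and no link goes from $X$ to $Y$.

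Situation I: $|X|>|P|$. Let $P$ be malicious and silent, and give $Y$ the value $0$. The estimates in $Y$ do not depend on the values in $X$. Taking these to be all $0$ and then all $1$ gives disjoint intervals in (8).

Situation II: $|X|\le|P|$. Then $|Y|>|P|$ by (C1). Consider the execution in which $X$ is malicious and silent. To $Y$ it is identical to one in which $X$ is obedient, with arbitrary values, while $P$ is malicious and runs the algorithm as if $X$ were silent. Apply (8) to this second description.

- If $S_P=|P|$ and $S_Y=0$, choosing $S_X=0$ gives $\limsup N\hat x\le|P|$ on $Y$.
- If $S_P=0$ and $S_Y=|P|$, choosing $S_X=|X|$ gives $\liminf N\hat x\ge|P|+|X|$ on $Y$.

In the first description, $P\cup Y$ is one cluster by (C3), and its sum is $|P|$ in both cases. The estimates belong to the view, so privacy against the $f$-adversary $X$ fails. ∎

Theorem 5 covers small active coalitions and arbitrary passive ones. Some such restriction is unavoidable, even with a single fault. A related conflict is known for general multiparty computation [24].

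**Theorem 6.** Under Assumption 1 with $K=[0,1]$, no $1$-resilient algorithm preserves privacy against every adversary.

*Proof.* Suppose that one does. By Theorem 5, $N\ge4$, and $G$ stays weakly connected after deleting up to two nodes. Choose adjacent nodes $u,w$ and a third node $v$, and consider $\tilde G=G[\{u\},\{w\}]$.

The graph $\tilde G-v$ is weakly connected. Indeed, its primed part is covered by overlapping copies of $G-\{u\}$ and $G-\{w\}$. Its unprimed part is covered by overlapping copies of $G-\{u,v\}$ and $G-\{w,v\}$. A redirected link joins the two parts.

Let $p,q$ be adjacent in $\tilde G-v$. They span the subgraph of $G$ on their two originals. An adversary controlling the other $N-2$ nodes can simulate the rest of $\tilde G$, including $v$, and the two originals form one cluster. By privacy, exchanging the values of $p$ and $q$ preserves the law of the estimates of $v$. These exchanges generate all permutations of the values on $\tilde G-v$.

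The unprimed nodes other than $w$ span $G-\{w\}$. With unprimed values $0$ and primed values $1$, (8) gives $\limsup N\hat x_v\le1$. After exchanging the values of $j$ and $j'$ for all $j\ne v$, it gives $\liminf N\hat x_v\ge N-2\ge2$. The two laws cannot be equal. ∎

## IV. EXAMPLE AND COMPARISON

The numbers in this section are computed from the formulas above. Consider the ring $1\to2\to3\to4\to5\to1$ with $K=[0,1]$, $\mathcal F=\{1\}$, $\mathcal A=\emptyset$ and $(x_2,x_3,x_4,x_5)=(0.2,0.6,0.5,0.9)$.

Without taps, the obedient nodes form one cluster. Node 1 learns only the sum $2.2$, and every admissible interval is $[0.44,0.64]$. This holds even for node 2, which hears from nobody but the attacker. For $\delta=0.01$ and $n=10^5$ we have $2e\tau_n<0.065$. A forged estimate of $0.71$ is therefore detected by that epoch with probability at least $0.99$.

If the link $3\to4$ is tapped, the adversary learns the sums $0.8$ and $1.4$. Nodes 4 and 5 keep their interval. For nodes 2 and 3, the set $R(v)$ shrinks to $\{2,3\}$ and the interval widens to $[0.16,0.76]$. By Theorem 4, no exact algorithm avoids this. A purely passive tap can thus increase the power to forge. The ring violates (C2) for $f=1$, so private recovery on it is impossible.

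**Table I. Comparison of approaches without computational assumptions**

| Approach | Network | Values | Privacy | Malicious nodes |
|---|---|---|---|---|
| [1] | strongly connected digraph | real | non-identifiability | none |
| [5] | undirected graph | bounded real | perfect | none |
| [6] | time-varying digraph | bounded real | perfect | none |
| [7] | digraph with two-hop conditions | real | none | restricted, with recovery |
| [13], [14] | complete, with broadcast | discrete | perfect | any number, detected |
| Algorithm 4 | strongly connected digraph | real | perfect | any number, detected outside $\Omega_v$ |
| Theorem 5 | digraph with (C1)–(C3) | bounded real | perfect against $f$ malicious, $\delta$ against any passive | at most $f$, with recovery |

## V. CONCLUSION AND FUTURE WORK

With known network size, the topological condition that protects push-sum against curious nodes also suffices against any number of malicious nodes. One algorithm attains the least leakage and the smallest set of undetectable forgeries on every strongly connected digraph. For bounded values and untapped links, private recovery from $f$ malicious nodes is possible exactly under (C1)–(C3).

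These results concern what is achievable, and we do not claim that the costs are optimal. The detection bound decays as $\sqrt{(\log n)/n}$, and Lemma 4 enumerates all sets of at most $f$ nodes. Algorithm 1 and the decoding of unbounded values rely on exact arithmetic. Faster verification, finite-precision implementations and time-varying digraphs remain to be studied.
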